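# Sequential prediction with coded side information from a noisy compressor

Claude

*Autonomous unpublished manuscript*

## Abstract

Shkel, Raginsky and Verdú showed that prediction with coded side information under logarithmic loss obeys a Shtarkov bound, so that the regret against $N$ experts is at most $\log N+\log 2$. We show that this fails drastically when the compressor observes the length-$n$ sequence through a known discrete memoryless channel. For channels with linearly independent rows and $\sqrt n\ll\log N\ll n$, the largest possible regret is $n\Delta+o(n)$ for a single-letter constant $\Delta$. For the binary symmetric channel with crossover probability $\delta$, this constant is $h(2\delta(1-\delta))-h(\delta)$. We also construct two experts that force regret $n^{1-O(1/\log\log n)}$ on any channel having two distinct rows with nested supports.

## 1. Introduction

We consider a predictor that assigns probabilities to the symbols of an individual sequence $x^n$, one at a time, under logarithmic loss (log-loss). Before it starts, a compressor sends it one of $M$ messages. The pair competes with a class of experts, each with its own compressor and predictor. Shkel et al. (2018) introduced this problem for compressors that know $x^n$, and determined the regret to within $\log 2$ by a Shtarkov sum. They proposed extending the theory to compressors that see only a correlated sequence.

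This paper shows how far their guarantee extends. A regret of at most $\log N+\log 2$ against $N$ experts remains possible when any two rows of the observation channel are equal or have disjoint supports. On every other discrete memoryless channel, a subexponential class forces linear regret. We find the exact coefficient when the rows are linearly independent. If two distinct rows have nested supports, as in every binary symmetric channel with $0<\delta<1/2$, then just two experts force regret $n^{1-o(1)}$.

For a known memoryless source, noisy compression under log-loss is the information bottleneck problem (Witsenhausen and Wyner, 1975; Tishby et al., 1999). Li et al. (2018) and Dikshtein et al. (2022) study its worst-case risk over families of distributions. The closest work on universality is Dembo and Weissman (2003), which characterizes the minimax redundancy of noisy coding for memoryless families. The obstruction there is that different sources may share a noisy marginal, which cannot happen for a known channel with linearly independent rows. Without a rate constraint, Ordentlich (2020) showed that any two denoisers for the binary symmetric channel can be matched with sublinear excess loss.

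Our first construction uses random codes just above capacity. Wu and Xie (2009) showed that knowing such a codebook does not help to compress the channel output losslessly. We prove a counterpart for lossy compressors. Our second construction adapts the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

## 2. Preliminaries

Logarithms are natural, $h$ is the binary entropy function, and $\log^+t=\max\{\log t,0\}$. The channel $W$ has finite alphabets $\mathcal X,\mathcal Y$ and is known to everyone. Unless stated otherwise, the positive constants $c,C$ depend only on $W$ and may change from line to line.

### 2.1 Noisy compressor-predictor system

**Definition 1** *A system $\mathsf f$ with $M$ messages consists of a compressor $\mathsf f_{\mathsf c}:\mathcal Y^n\to\{1,\dots,M\}$, which may use private randomness, and predictors $\mathsf f_t(\cdot|m,x^{t-1})\in\mathcal P(\mathcal X)$ for $1\le t\le n$. Its loss is*

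$$L_{\mathsf f}(x^n)=\mathbb E\log\frac1{\hat P_{\mathsf f_{\mathsf c}(Y^n)}(x^n)},\qquad \hat P_m(x^n)=\prod_{t=1}^n\mathsf f_t(x_t|m,x^{t-1}),$$

*where $Y^n\sim W^n(\cdot|x^n)$.*

Every list of distributions $\hat P_1,\dots,\hat P_M$ on $\mathcal X^n$ arises in this way, so we specify predictors by such lists. If $X^n$ is random and $U$ is the message, then $\mathbb EL_{\mathsf f}(X^n)\ge H(X^n|U)$, with equality for the posterior predictor.

We use the following standard consequence of the chain rule. Suppose the pairs $(X_t,Y_t)$ are independent and $X^n-Y^n-U$ is a Markov chain. Then $V_t=(U,X^{t-1})$ satisfies $X_t-Y_t-V_t$ and

$$I(X^n;U)=\sum_tI(X_t;V_t),\qquad \sum_tI(Y_t;V_t)\le I(Y^n;U).\tag{1}$$

### 2.2 Regret and redundancy

**Definition 2 (Regret)** *For a finite class $\mathcal F$ of systems with $M$ messages, let*

$$\mathcal V_n(M,\mathcal F)=\inf_{\mathsf g}\max_{x^n}\Big\{L_{\mathsf g}(x^n)-\min_{\mathsf f\in\mathcal F}L_{\mathsf f}(x^n)\Big\}.$$

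*The learner $\mathsf g$ also has $M$ messages. Sequences on which all experts have infinite loss are ignored. Let $\mathcal V_n^*(N)$ be the supremum over all $M$ and all $|\mathcal F|\le N$.*

For a noiseless channel, Shkel et al. (2018, Theorem 2) place the regret within $\log 2$ of

$$\log\sum_{x^n}\max_{\mathsf f\in\mathcal F}e^{-L_{\mathsf f}(x^n)}-\log M,\tag{2}$$

under a regularity condition on the experts. For any channel, Jensen's inequality gives $e^{-L_{\mathsf f}(x^n)}\le\sum_m\hat P_m(x^n)$, so (2) is at most $\log|\mathcal F|$.

For an input distribution $p$, let $(X,Y)\sim p\times W$ and define

$$\Delta_p=\min_{U:\,X-Y-U}\max\{I(X;Y|U),\,I(Y;U|X)\},\qquad \Delta(W)=\sup_p\Delta_p.$$

The minimum is attained by a finite-valued $U$, by Carathéodory's theorem. The first term is the information about $X$ that $U$ misses. The second is the rate that $U$ spends on noise. Both are coordinates of the region of tension of Prabhakaran and Prabhakaran (2014).

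**Theorem 1 (Subexponential classes)**

*(a) For every $W$, if $\log N_n/\sqrt n\to\infty$, then $\mathcal V_n^*(N_n)\ge n\Delta(W)-o(n)$.*

*(b) If the rows of $W$ are linearly independent and $\log N_n=o(n)$, then $\mathcal V_n^*(N_n)\le n\Delta(W)+o(n)$.*

*(c) If two distinct rows of $W$ have intersecting supports, then $\Delta(W)>0$. Otherwise $\mathcal V_n^*(N)\le\log N+\log2$ for all $n$ and $N$.*

**Theorem 2 (Two experts)** *Suppose $W$ has two distinct rows, the support of one being contained in that of the other. Then, for all large $n$,*

$$\mathcal V_n^*(2)\ge n^{1-C/\log\log n}.$$

Both lower bounds use deterministic experts $\mathsf f_i$, sources $P_i$, and the inequality

$$\mathcal V_n(M,\{\mathsf f_1,\dots,\mathsf f_N\})\ge\inf_{\mathsf g}\frac1N\sum_{i=1}^N\mathbb E_{P_i}\big[L_{\mathsf g}(X^n)-L_{\mathsf f_i}(X^n)\big].\tag{3}$$

They therefore hold even if the learner's compressor and predictor share randomness. Both theorems also hold for the largest minimax redundancy of a family of $N$ sources. The lower bounds transfer through (3). For the upper bounds, take an optimal system for each source as an expert.

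**Example 1 (Binary symmetric channel)** Let the crossover probability be $\delta\le1/2$, and write $a*b=a(1-b)+b(1-a)$. Then

$$\Delta(W)=h(\delta*\delta)-h(\delta).\tag{4}$$

For the upper bound, obtain $U$ by passing $Y$ through the channel again. Then $I(Y;U|X)$ equals the right side of (4), and

$$I(X;Y|U)=I(Y;U|X)+H(Y)-H(U)\le I(Y;U|X).$$

For the lower bound, take $p$ uniform and write $H(Y|U)=h(q)$ with $q\le1/2$. Mrs. Gerber's lemma (Wyner and Ziv, 1973) gives $H(X|U)\ge h(q*\delta)$. Hence

$$I(X;Y|U)\ge h(q*\delta)-h(\delta),\qquad I(Y;U|X)\ge h(q*\delta)-h(q).$$

The first bound is nondecreasing in $q$, the second is nonincreasing, and they meet at $q=\delta$. At $\delta=0.1$, the regret in Theorem 1 is about $0.21$ bits per symbol, against a capacity of $0.53$ bits.

## 3. Bounds on regret

We first turn a test channel into a system, and then compare that system with an arbitrary class of experts.

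### 3.1 From test channels to compressor-predictor systems

Write $\imath(y;u)=\log\big(P(u|y)/P(u)\big)$. The next two lemmas combine functional representation with a minimax argument, as Li et al. (2018) do for variable-length descriptions.

**Lemma 1** *Let $X^n$ have any distribution, and let $X^n-Y^n-U$ with $U$ finite-valued. For every $M$ there is a deterministic system with $M$ messages such that*

$$\mathbb EL_{\mathsf f}(X^n)\le H(X^n|U)+\mathbb E\big(\imath(Y^n;U)-\log M\big)^++O(\log n).$$

*The implied constant depends only on $|\mathcal Y|$.*

**Proof** The Poisson functional representation (Li and El Gamal, 2018; Li and Anantharam, 2021) provides a random element $\Xi$ independent of $(X^n,Y^n)$, a list $U_1,U_2,\dots$ determined by $\Xi$, and an index $J=J(Y^n,\Xi)$. The pair $(Y^n,U_J)$ has the law of $(Y^n,U)$, and

$$\mathbb E[J\,|\,Y^n,U_J]\le 1+e^{\imath(Y^n;U_J)}.$$

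Send $J\bmod M$, and put $J'=\lceil J/M\rceil\le1+(J-1)/M$. By Jensen's inequality,

$$\mathbb E\log J'\le\mathbb E(\imath-\log M)^++\log2\le n\log|\mathcal Y|+\log 2.$$

Coding $J'$ with weights proportional to $1/(j(1+\log j)^2)$ shows that $H(J')\le\mathbb E\log J'+O(\log n)$. The message and $J'$ determine $J$, so

$$H(X^n|J\bmod M,\Xi)\le H(X^n|U)+H(J').$$

Fix a favorable value of $\Xi$ and predict with the posterior. ∎

**Lemma 2** *Let $K(u|y^n)$ be a channel to a finite set, and let $Q_1(u|x^n)$ and $Q_2(y^n|u)$ be strictly positive channels. Then*

$$\mathcal V_n^*(N)\le\max_{x^n}\mathbb E\left[\log\frac{K(U|Y^n)}{Q_1(U|x^n)}+\log^+\frac{W^n(Y^n|x^n)}{Q_2(Y^n|U)}\right]+\log N+O(\log n),\tag{5}$$

*where $Y^n\sim W^n(\cdot|x^n)$ and $U\sim K(\cdot|Y^n)$.*

**Proof** We drop the superscripts $n$. Fix $M$, $\mathcal F$, and a law $P$ on the sequences for which some expert has finite loss. Let $q(x,y)$ be the largest probability that an expert assigns to $x$ when its compressor sees $y$, each expert's probability being averaged over its private randomness. Then

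$$\min_{\mathsf f}L_{\mathsf f}(x)\ge\mathbb E\log\frac1{q(x,Y)},\qquad\sum_xq(x,y)\le N,\qquad\sum_x\max_yq(x,y)\le NM.$$

Thus $q(X,Y)/P(X|Y)$ and $q(X,Y)/(MP(X))$ both have mean at most $N$. By Jensen's inequality,

$$\mathbb E\min_{\mathsf f}L_{\mathsf f}(X)\ge\mathbb E\max\Big\{\log\frac1{P(X|Y)},\ \log\frac1{MP(X)}\Big\}-\log 2N.$$

Lemma 1 gives a system with expected loss at most

$$\mathbb E\max\Big\{\log\frac1{P(X|U)},\ \log\frac{e^{\imath(Y;U)}}{MP(X|U)}\Big\}+O(\log n).$$

A difference of maxima is at most the maximum of the corresponding differences. By Bayes' rule, the latter equals

$$\log\frac{K(U|Y)}{P(U|X)}+\log^+\frac{W(Y|X)}{P(Y|U)}.$$

Replacing $P(U|X)$ by $Q_1(U|X)$ can only increase the mean. Replacing $P(Y|U)$ by $Q_2(Y|U)$ lowers it by at most $\mathbb E\log(1+Q_2(Y|U)/P(Y|U))\le\log 2$. Hence, for every $P$, some system meets the bound (5) on average under $P$.

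Mix every $\hat P_m$ equally with the uniform distribution. This costs $\log2$ and makes all losses $O(n)$. By the minimax theorem, some distribution over systems meets the bound, up to an additive constant, at every $x$. By Hoeffding's inequality and a union bound over $x$, so does the uniform distribution on some list of $O(n^3)$ systems. This is the elimination technique of Ahlswede (1978).

Finally, let the compressor pick a system from the list privately, and let the predictor average $\hat P_m$ over the list. This costs a further $O(\log n)$. ∎

### 3.2 Single-letter bound

For the binary symmetric channel, take $K=Q_2=W^n$, and let $Q_1$ be memoryless with crossover probability $\delta*\delta$. Lemma 2 then gives $\mathcal V_n^*(N)\le n\Delta(W)+\log N+O(\sqrt n)$. In general the test channel must depend on the type of $x^n$.

**Proof of Theorem 1(b)** Fix $\epsilon>0$; constants in this proof may depend on it. For each $p$, take a single-letter channel $K(u|y)$ attaining $\Delta_p$. Let $Q_1,Q_2$ be strictly positive approximations of $P_{U|X},P_{Y|U}$, and consider

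$$\log\frac{K(U|Y)}{Q_1(U|X)}\qquad\text{and}\qquad\log\frac{K(U|Y)W(Y|X)}{Q_1(U|X)Q_2(Y|U)}.\tag{6}$$

Their means approximate $I(Y;U|X)$ and $I(X;Y|U)$. We can therefore arrange that both means are below $\Delta(W)+\epsilon$ for all input laws in an open neighborhood of $p$. Finitely many such neighborhoods $O_1,\dots,O_d$ cover the simplex.

Since the rows of $W$ are linearly independent, a linear function of the type of $Y^n$ estimates the type of $x^n$ with mean square error $O(1/n)$. By the Lebesgue number lemma, there is an index $j(Y^n)$ such that $O_{j(Y^n)}$ contains the type of $x^n$ with probability $1-O(1/n)$, uniformly in $x^n$.

In Lemma 2, let $U$ consist of $j=j(Y^n)$ and the output of the $j$th test channel applied letter by letter. Use the corresponding products for $Q_1$ and $Q_2$, with a factor $1/d$ in $Q_1$. The integrand in (5) is $\log d$ plus the larger of the two sums of (6) over the $n$ letters.

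For each fixed $j$, these are sums of independent bounded terms. They lie within $O(\sqrt n)$ of their means in $L^1$. There are only $d$ values of $j$, so the expectation in (5) is at most $n(\Delta(W)+\epsilon)+O(\sqrt n)$. ∎

**Proof of Theorem 1(c)** Let $p$ be uniform on two inputs with distinct, intersecting rows, and suppose $I(Y;U|X)=0$. Then $P(u|y)=P(u|x)$ whenever $W(y|x)>0$. The two inputs have a common output, so $U$ is independent of $X$. Hence $I(X;Y|U)=I(X;Y)>0$, and so $\Delta_p>0$.

If there is no such pair, group the sequences $x^n$ by their output distribution. The compressor can read the group from $Y^n$. Put $Q=(NM)^{-1}\sum_{\mathsf f}e^{-L_{\mathsf f}}$. For each expert,

$$e^{-L_{\mathsf f}(x^n)}\le\sum_mP(m|x^n)\hat P_m(x^n),$$

and $P(m|x^n)$ is constant on groups. So $Q$ has total mass at most $1$, and each group has mass at most $1/M$.

As in Shkel et al. (2018, Lemma 3), assign the groups in turn to the currently lightest of $M$ bins. Each bin ends with mass at most $2/M$. Send the bin and predict with $Q$ conditioned on it. The loss is at most $\log(2/(MQ(x^n)))\le\min_{\mathsf f}L_{\mathsf f}(x^n)+\log2N$. ∎

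## 4. Compressor-predictor expert classes

We now give the two constructions. *Decoding experts* each decode one part of a code that is too large to be decoded as a whole. *Moment-matched experts* are designed for two sources whose noisy versions are nearly indistinguishable.

### 4.1 Decoding experts

Fix $p$; constants in this subsection may depend on it. Let $\kappa(x^n,y^n)=W^n(y^n|x^n)/(pW)^n(y^n)$. Let $\Phi_n(M)$ be the largest value of $I(X^n;\mathsf g_{\mathsf c}(Y^n))$ over compressors with $M$ messages, when $X^n\sim p^n$.

**Lemma 3** *Draw $\ell$ codewords $X^n(1),\dots,X^n(\ell)$ independently from $p^n$. Let $J$ be a uniform index, and let $\tilde Y^n$ be the channel output for $X^n(J)$. For every $M$ and every $B>0$,*

$$\mathbb E\sup_{\mathsf g_{\mathsf c}}I\big(J;\mathsf g_{\mathsf c}(\tilde Y^n)\big)\le\Phi_n(M)+1+Cn\Big(\mathbb P[\kappa(X^n,Y^n)>B]+\sqrt{nB/\ell}\Big).$$

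*The expectation is over the codebook, and the $M$-message compressor may depend on the codebook.*

The proof is in Appendix A.

**Proof of Theorem 1(a)** Fix $p$ with $\Delta_p>0$, and write $I=I(X;Y)$. We first show that

$$\log M\le nI\quad\Longrightarrow\quad\Phi_n(M)\le n(I-\Delta_p).\tag{7}$$

Let $U$ be a message. By (1) and time sharing, $I(X^n;U)=nI(X;V)$ for some $V$ with $X-Y-V$ and $I(Y;V)\le I$. Then

$$I(Y;V|X)=I(Y;V)-I(X;V)\le I-I(X;V)=I(X;Y|V).$$

So $I-I(X;V)$ is the larger of the two terms defining $\Delta_p$, which proves (7).

Choose $\sqrt n\ll\gamma\ll n$ such that $N'=\lceil e^{4\gamma}\rceil\le N_n$. Let $M=\lceil e^{nI-2\gamma}\rceil$. Draw $\ell=MN'$ codewords and split them into $N'$ subcodes of size $M$.

Expert $i$ applies maximum likelihood decoding for subcode $i$ and sends the result. Its predictor is the equal mixture of the decoded codeword and the uniform distribution. Let $P_i$ be the law of a uniformly indexed word of subcode $i$. By the random coding bound, the mean error probability is at most

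$$\mathbb P[\log\kappa\le nI-\gamma]+Me^{-nI+\gamma}=o(1).$$

The experts' average loss in (3) is therefore $o(n)$ in expectation over the codebook.

A learner with message $U$ has average loss at least

$$H(X^n(J)|U)\ge\log\ell-H(J|X^n(J))-I(J;U).$$

The middle term accounts for repeated codewords. Its expectation is at most $\mathbb E\log(1+\ell p^n(X^n))$, which is $o(n)$ because $\log\ell\le nH(X)+o(n)$. By (7) and Lemma 3 with $B=e^{nI+\gamma}$, the expected supremum of $I(J;U)$ is at most $n(I-\Delta_p)+o(n)$.

Since $\log\ell\ge nI$, the right side of (3) has expectation at least $n\Delta_p-o(n)$. Some codebook attains this value. Taking the supremum over $p$ finishes the proof. ∎

### 4.2 Moment-matched experts

Let $W_0\ne W_1$ be rows with $\operatorname{supp}W_1\subseteq\operatorname{supp}W_0$. We use only the inputs $0$ and $1$, and discard the outputs outside $\operatorname{supp}W_0$.

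A *block* is generated by drawing a parameter $\Theta\in[-1,1]$ and then $k$ independent inputs, each equal to $1$ with probability $(1+\Theta)/\sqrt k$. Let $S\in\mathcal Y^k$ be its noisy version.

Let $\rho$ be the arcsine law on $[-1,1]$ and $T_j$ the $j$th Chebyshev polynomial. For $j\ge1$, put $\rho_\pm=(1\pm T_j/2)\rho$. Write $\mu,\mu_\pm$ for the laws of $S$, and $I,I_\pm$ for mutual informations, when $\Theta\sim\rho,\rho_\pm$. For $\lambda>0$, define

$$\Gamma=\max_{U:\,\Theta-S-U}\{I(\Theta;U)-\lambda I(S;U)\}.$$

**Lemma 4** *There are $\lambda,C>0$ such that the following holds for all sufficiently large $k$ and all $m\ge1$. Put $\tau_m=C^m/\sqrt{m!}$. There are $j\ge m$ and channels $K_\pm$ from $S$ to finite-valued $U_\pm$ such that $\|\mu_\pm-\mu\|_1\le\tau_m$, $I_\pm(\Theta;S)\le C$, and*

$$\frac12\sum_\pm\big\{I_\pm(\Theta;U_\pm)-\lambda I_\pm(S;U_\pm)\big\}\ge\Gamma+e^{-Cm}-C\tau_m.\tag{8}$$

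Thus the value of knowing the sign decays at most exponentially in $m$, while the evidence about the sign decays superexponentially. The proof is in Appendix C.

**Proof of Theorem 2** Let $m$ be the least integer with $\tau_m\le n^{-3}$, so that $m=O(\log n/\log\log n)$. With $C$ from Lemma 4, put

$$\gamma=\tfrac12e^{-Cm},\qquad k=\lceil\gamma^{-3}\rceil,\qquad b=\lfloor n/(2k)\rfloor.$$

Both $1/\gamma$ and $k$ tend to infinity and are $n^{O(1/\log\log n)}$. Let $G=\sum_\pm I_\pm(\Theta;U_\pm)$ and $R=\sum_\pm I_\pm(S;U_\pm)$. For large $n$, (8) gives

$$G-\lambda R\ge2\Gamma+2\gamma.\tag{9}$$

In particular $R\le G/\lambda=O(1)$. Set $M=\lceil e^{bR}\rceil$.

Source $P_1$ consists of $b$ blocks drawn with $\rho_+$ followed by $b$ blocks drawn with $\rho_-$. The blocks are independent, and any remaining symbols are $0$. Source $P_2$ reverses the signs. The two sources have the same entropy $H_*$. An auxiliary source $P_0$ uses $\rho$ in every block. Write $I_i$ for mutual information under $P_i$.

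*The experts.* Under $P_i$, $i=1,2$, apply the matching channel $K_\pm$ to each block. The resulting $U$ has $H(X^n|U)\le H_*-bG$.

The information density $\imath(Y^n;U)$ has mean $bR\le\log M$ and is a sum of $2b$ independent terms. Each term is at most $-\log\mu_\pm(S)=O(k)$ and satisfies $\mathbb Ee^{-\imath}\le1$, so its second moment is $O(k^2)$. Lemma 1 therefore gives an expert with

$$\mathbb E_{P_i}L_{\mathsf f_i}(X^n)\le H_*-bG+O(\sqrt{nk}).\tag{10}$$

*The learner.* Now let $U$ be the learner's message. Its loss under $P_i$ is at least

$$H_*-I_i(\Theta^{2b};U)-I_i(X^n;U|\Theta^{2b}).\tag{11}$$

To bound the last term, let $X$ be Bernoulli with parameter $q\le2/\sqrt k$, and let $X-Y-V$. The supports are nested, so $\mathbb P[X=1|Y]\le Cq$. Hence

$$\big|\mathbb P[X=1|V=v]-q\big|\le Cq\,\|P_{Y|V=v}-P_Y\|_1.$$

Bounding relative entropy by $\chi^2$-divergence and applying Pinsker's inequality gives $I(X;V)\le CqI(Y;V)$. Applying (1) conditionally on $\Theta^{2b}$, we get

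$$I_i(X^n;U|\Theta^{2b})\le Ck^{-1/2}\log M=O(b/\sqrt k).\tag{12}$$

For the other term, put $U_t=(U,S^{t-1})$. The blocks are independent, so

$$I_i(\Theta^{2b};U)=\sum_tI_i(\Theta_t;U,\Theta^{t-1})\le\sum_tI_i(\Theta_t;U_t).$$

In the $t$th summand, replace the laws of all other blocks by their laws under $P_0$. This leaves the law of $(\Theta_t,S_t)$ unchanged. Given any value of $\Theta_t$, it moves the law of $(S_t,U_t)$ by at most $\epsilon=n^{-2}$ in total variation.

Such a move changes a conditional entropy of $S_t$ by at most $2\epsilon k\log|\mathcal Y|+(1+\epsilon)h(\epsilon/(1+\epsilon))$, whatever the conditioning alphabet (Winter, 2016, Lemma 2). Since

$$I(\Theta_t;U_t)=I(\Theta_t;S_t)-H(S_t|U_t)+H(S_t|U_t,\Theta_t),$$

the summand changes by $O(1/n)$.

After this replacement, the channel from $\Theta_t$ to $U_t$ is the same for $i=0,1,2$. For $i=1,2$, its input laws are $\rho_+$ and $\rho_-$ in some order. Mutual information is concave in the input law, so the two summands average to at most

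$$I_0(\Theta_t;U_t)\le\Gamma+\lambda I_0(S_t;U_t).$$

Also $\sum_tI_0(S_t;U_t)=I_0(S^{2b};U)\le\log M$. Therefore

$$\frac12\sum_{i=1}^2I_i(\Theta^{2b};U)\le2b\Gamma+\lambda bR+O(1).\tag{13}$$

Combining (3) with (9)–(13) gives, for large $n$,

$$\mathcal V_n^*(2)\ge2b\gamma-O\big(b/\sqrt k+\sqrt{nk}\big)\ge b\gamma=n^{1-O(1/\log\log n)}.\qquad∎$$

## 5. Discussion

A compressor that knows $x^n$ can evaluate every expert's loss, and a noisy compressor in general cannot. Theorem 1 shows that the cost depends on how far the information shared by $X$ and $Y$ can be separated from the noise. Theorem 2 shows that, on the channels it covers, no bound of the form $O(n^{1-\epsilon})$ holds even when the Shtarkov quantity (2) is at most $\log 2$.

We do not know whether two experts can force linear regret on the binary symmetric channel. Theorem 2 does not cover the erasure channel, although Theorem 1 does. For channels with linearly dependent rows, we have not determined the exact coefficient in Theorem 1.

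## Appendix A. Proof of Lemma 3

Drop the superscripts $n$, restrict to the supports of $p$ and $pW$, and let $P_Y=(pW)^n$. Then $0\le\kappa\le e^{Cn}$ and $\mathbb E\kappa(X,y)=1$ for every $y$. On this range, $\psi(t)=t\log^+t$ is nondecreasing and Lipschitz with constant $\Lambda=O(n)$.

Put $\kappa'=\kappa\mathbf 1\{\kappa\le B\}$. For a distribution $\nu$ on $\mathcal Y^n$, let

$$G_\nu(x)=\sum_y\nu(y)\kappa(x,y),\qquad G'_\nu(x)=\sum_y\nu(y)\kappa'(x,y).$$

Define the uniform deviation

$$D=\sup_\nu\Big\{\frac1\ell\sum_j\psi\big(G'_\nu(X(j))\big)-\mathbb E\psi\big(G'_\nu(X)\big)\Big\}.$$

Fix a compressor. When its input has law $P_Y$, let $r$ be the law of its message and $\nu_u$ the posterior given message $u$. Then $P(u|x)=r(u)G_{\nu_u}(x)$ and $\sum_ur(u)\nu_u=P_Y$. Using $r$ as a reference output distribution,

$$\begin{aligned}I(J;U)&\le\sum_ur(u)\frac1\ell\sum_j\psi\big(G_{\nu_u}(X(j))\big)\\&\le\sum_ur(u)\,\mathbb E\psi\big(G_{\nu_u}(X)\big)+D+\frac\Lambda\ell\sum_{j,y}P_Y(y)\,(\kappa-\kappa')(X(j),y).\end{aligned}$$

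The first term is at most $\Phi_n(M)+1$, because $\psi(t)\le t\log t+1$. The other two do not depend on the compressor, and the last has mean $\Lambda\mathbb P[\kappa>B]$.

It remains to bound $\mathbb ED$. Let $\varepsilon_j$ be independent random signs. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991) give

$$\mathbb ED\le\frac{2\Lambda}\ell\,\mathbb E\sup_\nu\sum_j\varepsilon_jG'_\nu(X(j))=\frac{2\Lambda}\ell\,\mathbb E\max_y\sum_j\varepsilon_j\kappa'(X(j),y).$$

For $0<t\le1/B$, we have $\mathbb E\cosh(t\kappa'(X,y))\le1+t^2B$. With $a=n\log|\mathcal Y|$, the expected maximum is therefore at most $a/t+\ell tB$.

If $aB\le\ell$, take $t=\sqrt{a/(\ell B)}$ to get $\mathbb ED\le4\Lambda\sqrt{aB/\ell}$. If $aB>\ell$, the lemma follows directly from $I(J;U)\le a$. ∎

## Appendix B. Polynomial approximation of log-likelihood ratios

The next lemma is a uniform version of Bernstein's principle that a complex singularity limits the rate of polynomial approximation.

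**Lemma 5** *For every $C_0>1$ there is $C_1>2$ with the following property. Let $A,B,\varphi$ be analytic on the disc $|z|<C_1$, and suppose that:*

1. *$|A|$, $|B|$ and $e^{|\varphi|}$ are at most $\exp(C_0(1+|z|^2))$ on the disc;*
2. *$A,B>0$ and $1/C_0\le A/B\le C_0$ at its real points;*
3. *$A,B\ge1/C_0$ on $[-1,1]$, $\int A\,d\rho=\int B\,d\rho=1$, and $\int|A-B|\,d\rho\ge1/C_0$.*

*Then $\|e^\varphi\log(A/B)-q\|_{L^2(\rho)}\ge e^{-C_1m}$ for every $m\ge1$ and every polynomial $q$ of degree less than $m$.*

**Proof** Otherwise, each integer $C_1=\nu$ has a counterexample $(A_\nu,B_\nu,\varphi_\nu,m_\nu,q_\nu)$. By Montel's theorem, a subsequence of the functions converges locally uniformly to entire functions $A,B,\varphi$. Both $A$ and $B$ have order at most two. Constants in this proof may depend on the sequence, but not on $\nu$.

*There is a point $z_0$ at which $A$ and $B$ vanish to different orders.* If not, Hadamard's factorization theorem gives $A/B=e^Q$ for a polynomial $Q$. By condition 2, $Q$ is bounded on the real line and hence constant. This contradicts condition 3.

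Call a sequence of functions *negligible* on a set if the $m_\nu$th roots of their suprema there tend to $0$. We use the two-constants theorem in the following form. If $\Omega\supset[-1,1]$ is a bounded domain and $E\subset\Omega$ is compact, there is $\alpha>0$ such that

$$\sup_E|F|\le\Big(\sup_{[-1,1]}|F|\Big)^\alpha\Big(\sup_\Omega|F|\Big)^{1-\alpha}$$

for every bounded analytic $F$ on $\Omega$. Thus a sequence that is bounded by $C^{m_\nu}$ on $\Omega$ and negligible on $[-1,1]$ is negligible on $E$.

The $q_\nu$ are bounded in $L^2(\rho)$, so their Chebyshev coefficients are bounded. Hence $|q_\nu|\le C^{m_\nu}$ on any fixed disc. Take a thin rectangle around $[-1,1]$ whose closure contains no zero of $AB$. For large $\nu$, the function

$$F_\nu=\log(A_\nu/B_\nu)-e^{-\varphi_\nu}q_\nu$$

is analytic there and bounded by $C^{m_\nu}$.

On $[-1,1]$, this function has Lipschitz constant at most $C^{m_\nu}$ and $L^2(\rho)$ norm at most $Ce^{-\nu m_\nu}$. The density of $\rho$ is bounded below, so $F_\nu$ is negligible on $[-1,1]$. By the two-constants theorem and Cauchy's estimate, so is

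$$F_\nu'=A_\nu'/A_\nu-B_\nu'/B_\nu-(e^{-\varphi_\nu}q_\nu)'.$$

Let $\mathcal C$ be a small circle about $z_0$ that meets or encloses no other zero of $AB$. Take a large disc with no zero of $AB$ on its boundary, and remove small closed discs around the zeros inside it. We can do this so that the remaining domain $\Omega$ contains $[-1,1]$ and $\mathcal C$.

For large $\nu$, the formula for $F'_\nu$ defines an analytic function on $\Omega$ bounded by $C^{m_\nu}$. It is therefore negligible on $\mathcal C$, and $\oint_{\mathcal C}F'_\nu\to0$. But by the argument principle, this integral tends to $2\pi i(\operatorname{ord}_{z_0}A-\operatorname{ord}_{z_0}B)\neq0$. ∎

## Appendix C. Proof of Lemma 4

All constants are independent of $k$, $m$ and $j$.

**The block distribution.** For complex $z$, put

$$w_z=W_0+(1+z)k^{-1/2}(W_1-W_0),\qquad\pi_z=w_z^{\otimes k}.$$

Thus $\pi_\theta$ is the law of $S$ given $\Theta=\theta$. The function $\xi=(W_1-W_0)/w_0$ is uniformly bounded and has mean zero under $w_0$. Its variance $\sigma$ tends to a positive limit as $k\to\infty$.

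For $s=y^k$, let $Z(s)=k^{-1/2}\sum_t\xi(y_t)$. Since $w_z=w_0(1+z\xi/\sqrt k)$,

$$\log\frac{\pi_z(s)}{\pi_0(s)}=zZ(s)+O(|z|^2)\qquad\text{for }|z|\le c\sqrt k,\tag{14}$$

$$\sum_s\frac{\pi_z(s)\pi_{z'}(s)}{\pi_0(s)}=\Big(1+\frac{\sigma zz'}k\Big)^k.\tag{15}$$

By (15) and Cauchy–Schwarz, $\sum_s|\pi_z(s)|\le e^{\sigma|z|^2/2}$.

Write $\mu_\pm=\mu\pm\eta/2$, where $\eta=\int T_j(\theta)\pi_\theta\,d\rho$. The polynomial $T_j$ is orthogonal to all polynomials of lower degree. So, for every $j\ge m$, (15) gives

$$\|\eta\|_1^2\le\sum_s\frac{\eta(s)^2}{\pi_0(s)}\le\sum_{i\ge m}\frac{\sigma^i}{i!}\le\tau_m^2.$$

Let $\kappa_s(z)=\pi_z(s)/\mu(s)$. By (14), $|\log\kappa_s|\le\omega(s):=2|Z(s)|+C$ on $[-1,1]$. Under $\pi_\theta$, the statistic $Z$ has mean $\sigma\theta$ and is a sum of $k$ independent terms of size $O(k^{-1/2})$. Hoeffding's lemma gives $\mathbb Ee^{3\omega(S)}\le C$, uniformly in $\theta$. In particular $I_\pm(\Theta;S)\le\mathbb E_\pm\log\kappa_S(\Theta)\le C$.

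**An optimal test channel.** By the central limit theorem, $I(\Theta;\mathbf 1\{Z>0\})$ is bounded away from zero for large $k$. Fix $\lambda>0$ small enough that $\Gamma\ge c$.

By compactness and Carathéodory's theorem, $\Gamma$ is attained by a channel $K$ with a finite output alphabet and output law $r>0$. Put

$$a_u(s)=\frac{K(u|s)}{r(u)},\qquad g_u(z)=\sum_sa_u(s)\pi_z(s),\qquad e_u(s)=\int\kappa_s\log g_u\,d\rho.$$

On $[-1,1]$, the function $g_u(\theta)=\mathbb E[\kappa_S(\theta)|U=u]$ is the posterior density of $\Theta$ with respect to $\rho$.

Consider any law $\rho'$ of $\Theta$ and any channel $K'$ to the same alphabet, with output law $r'$. The variational formulas for mutual information, together with $\log t\le t-1$, give

$$I'(\Theta;U)-\lambda I'(S;U)\ge\mathbb E'\log g_U(\Theta)-\lambda\,\mathbb E'\log\frac{K'(U|S)}{r(U)}-\sum_ur'(u)\Big(\int g_u\,d\rho'-1\Big).\tag{16}$$

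Equality holds at $(\rho,K)$, and the last term vanishes whenever $\rho'=\rho$. So $K$ maximizes the right side for $\rho'=\rho$. This yields the self-consistency equation of Tishby et al. (1999):

$$a_u(s)=\frac{e^{e_u(s)/\lambda}}{\zeta(s)},\qquad\zeta(s)=\sum_ur(u)e^{e_u(s)/\lambda},\qquad\lambda\,\mathbb E\log\zeta(S)=\Gamma\le C.\tag{17}$$

**Good triples.** Norms of $g_u$ are taken with respect to $\rho$. We have

$$c\le I(\Theta;U)\le\sum_ur(u)\|g_u-1\|_2^2,\qquad\sum_ur(u)\|g_u\|_3^3\le\mathbb Ee^{3\omega(S)}\le C.$$

By Cauchy–Schwarz, $\sum_ur(u)\|g_u-1\|_1\ge c_1$ for a constant $c_1>0$. Since $\sum_ur(u)g_u=1$, the mean of $\|g_u-g_{u'}\|_1$ under $r\times r$ is also at least $c_1$. This distance never exceeds $2$, so it is at least $c_1/2$ with probability at least $c_1/4$.

Call $u$ *good* if $\mathbb E[e^{\omega(S)}|U=u]\le C_2$. Choose $C_2$ so that the remaining $u$ have total probability at most $c_1/16$. For good $u$, Jensen's inequality gives $1/C_2\le g_u\le C_2$ on $[-1,1]$, and so $|e_u|\le\log C_2$. By (17), for every $s$ and all good $u,u'$,

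$$\zeta(s)\ge c,\qquad 0<a_u(s)\le C,\qquad a_u(s)\le Ca_{u'}(s).\tag{18}$$

The variable $\log\zeta(S)$ is bounded below and has bounded mean. By Markov's inequality, there is a set of $\mu$-probability at least $1/2$ on which $\zeta\le C$ and $|Z|\le C$. Call its elements good. For good $s$ and $u$, (17) gives $a_u(s)\ge c$.

Call $(s,u,u')$ good if all three entries are good and $\|g_u-g_{u'}\|_1\ge c_1/2$. Draw $U,U'$ independently from $K(\cdot|S)$. The law of $(S,U,U')$ is $\mu(s)r(u)r(u')a_u(s)a_{u'}(s)$, so this triple is good with probability at least $c$.

**Choosing the degree.** Define

$$d_j(s,u)=\int T_j\,\kappa_s\log g_u\,d\rho,$$

$$D_j(s,u,u')=\big(d_j(s,u)-d_j(s,u')\big)\mathbf 1\{(s,u,u')\text{ is good}\},\qquad v_j=\mathbb ED_j(S,U,U')^2.$$

For a good triple and large $k$, Lemma 5 applies to $A=g_u$, $B=g_{u'}$ and $\varphi=\log\kappa_s$. Condition 1 follows from (14), (18) and the bound on $\sum_s|\pi_z(s)|$. Condition 2 follows from (18), because $\pi_z>0$ for real $|z|\le c\sqrt k$. Condition 3 was established above.

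Parseval's identity now gives $2\sum_{j\ge m}D_j^2\ge e^{-2C_1m}$ on good triples. Hence $\sum_{j\ge m}v_j\ge e^{-Cm}$.

On good triples, $\kappa_s\log(g_u/g_{u'})$ also has a bounded derivative on $[-1,1]$, by Cauchy's estimate. Integrating by parts in the variable $\arccos\theta$ gives $|D_j|\le C/j$. Thus at least half of $\sum_{j\ge m}v_j$ comes from its first $e^{O(m)}$ terms, and we can fix $j\ge m$ with

$$v_j\ge e^{-Cm}.\tag{19}$$

**Perturbing the test channel.** For a small constant $\alpha>0$, put

$$\beta(s,u)=\alpha\sum_{u'}K(u'|s)D_j(s,u,u'),\qquad K_\pm(u|s)=K(u|s)\big(1\pm\beta(s,u)\big).$$

Choose $\alpha\le1/(8\lambda)$ small enough that $|\beta|\le1/2$. Since $D_j$ is antisymmetric in $(u,u')$, we have $\sum_uK(u|s)\beta(s,u)=0$, so $K_\pm$ are channels. Antisymmetry and Jensen's inequality also give

$$\mathbb E[\beta\,d_j]=\alpha v_j/2,\qquad\mathbb E\beta^2\le\alpha^2v_j.$$

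Apply (16) to $(\rho_\pm,K_\pm)$ and average over the sign. We treat its three terms in turn.

The first term is $\mathbb E[(1\pm\beta)(e_U(S)\pm d_j/2)]$. Its average is $I(\Theta;U)+\alpha v_j/4$.

The expectation in the second term is

$$\sum_{s,u}\Big(\mu(s)\pm\frac{\eta(s)}2\Big)K(u|s)(1\pm\beta)\big[\log a_u(s)+\log(1\pm\beta)\big].$$

Here $\log a_u(s)$ is bounded wherever $\beta\ne0$, and $\log(1\pm\beta)\le\pm\beta$. So the average is at most $I(S;U)+C\|\eta\|_1+\alpha^2v_j$.

In the third term, $\int g_u\,d\rho_\pm-1=\pm\frac12\sum_sa_u(s)\eta(s)$. The new output laws are at most $3r$, and $\sum_ur(u)a_u(s)=1$. So this term is at most $\frac32\|\eta\|_1$ in absolute value.

The left side of (8) is therefore at least $\Gamma+\alpha v_j/8-C\tau_m$. Together with (19), this proves the lemma. ∎
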